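# A Short Proof of Latent Identification with Additive Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive decoder writes an observation as a sum of terms, one for each block of latent variables. The main identifiability theorem for these decoders says that, if the true decoder is sufficiently nonlinear, exact reconstruction disentangles the blocks locally. We give a short proof that uses no auxiliary lemma and takes no second derivative of the learned model. A suitable linear readout of the data is, to leading order, the square of a linear form, and such a square is additive only if the form involves a single block. The proof gives the theorem at full strength, and it also covers learned decoders that are only $C^1$. We then derive global disentanglement and extrapolation under a corrected hypothesis on the support, and show by example that a correction is necessary.

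**Keywords:** Disentangled Representation Learning, Additive Decoders, Latent Identification, Compositional Generalization

## 1 Introduction

Disentangled representation learning seeks to recover the factors that generated the data. Reconstruction alone cannot do this, because any invertible change of latent coordinates can be absorbed into the decoder. Lachapelle et al. [2023] showed that additivity removes most of this ambiguity. Their result is Theorem 3.4.4 of the thesis proposal of Mahajan [2024], cited below as [M], which presents it as its main identifiability result. This is the theorem we reprove.

**Contributions.**

- We prove [M, Theorem 3.4.4] for arbitrary blocks and any regularly closed support, boundary included (Theorem 4.2). The tools are Taylor's formula, the inverse function theorem, and the fact that $(\alpha+\beta)^2=\alpha^2+\beta^2$ forces $\alpha\beta=0$. The entire proof is Appendix A.1.
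- As a supplement, we treat the global statement [M, Theorem 3.4.6] and its extrapolation corollary. The global statement is false as printed (Proposition 4.5), so we prove corrected versions (Theorem 4.4 and Corollary 4.6). The main proof does not depend on this part.

**Notations.** We fix a partition $\mathcal B$ of $[d_z]=\{1,\dots,d_z\}$ into blocks. For a block $B$, we write $z_B$ for the corresponding subvector of $z$, and $\mathcal Z_B=\{z_B: z\in\mathcal Z\}$. The interior of $\mathcal Z$ is $\mathcal Z^\circ$, and $e_j$ is the $j$th basis vector. As in [M], a map on an arbitrary set is $C^k$ if it extends to a $C^k$ map on an open set.

## 2 Background & Literature review

**The original proof.** Following Hyvärinen et al. [2019], the proof in [M, Appendix D.1.2] differentiates the identity $\hat g=g\circ v$ twice, where $v$ maps learned latents to true latents. It arranges the result as a linear system in three families of unknowns. A permutation is extracted from the determinant expansion of $Dv$. An argument by contradiction and a lemma on permutations then show that it respects the blocks. Boundary points are handled through invariance of domain.

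**Later proofs.** Brady et al. [2024, Theorem 4.3] and Matthes et al. [2025, Theorem 5] treat additivity as a special case of more general conditions on cross-derivatives. These are the closest later results we know. In the additive case, both require a $C^2$ learned decoder. Both also pass through a condition saying that a true block cannot be split in any basis, which must then be deduced from sufficient nonlinearity. Matthes et al. work on open latent sets. Our proof needs no such intermediate condition, but it does not aim at their wider classes of decoders.

**Borrowed ideas.** Showing that products of Jacobian entries vanish, and then using invertibility, is the standard plan in nonlinear ICA [Hyvärinen et al., 2019]. The leading term of a height function along a normal vector is classical: it is a component of the second fundamental form. The four-point identity for additive functions is folklore, and was recently used as a loss by Di Cecco [2026]. Our contribution is to choose a height function whose leading term is a perfect square and to apply the four-point identity to it. Appendix A.2 follows the outline of [M, Appendix D.1.4]. The counterexample builds on Whitney [1935], using the route through Assouad's theorem due to Hajłasz [2003].

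## 3 Problem Setup

**Assumption 3.1** (Data-generating process)**.** The set $\mathcal Z^{\rm test}\subseteq\mathbb R^{d_z}$ is open, and $g:\mathcal Z^{\rm test}\to\mathbb R^{d_x}$ is a $C^2$-diffeomorphism onto its image. Training data are $x=g(z)$, where the law of $z$ has support $\mathcal Z\subseteq\mathcal Z^{\rm test}$. This support is regularly closed, that is, $\mathcal Z=\overline{\mathcal Z^\circ}$.

**Objective.** An encoder $\hat f:\mathbb R^{d_x}\to\mathbb R^{d_z}$ and a decoder $\hat g:\mathbb R^{d_z}\to\mathbb R^{d_x}$ *reconstruct exactly* if $\mathbb E\|x-\hat g(\hat f(x))\|^2=0$. We set
$$\hat{\mathcal Z}:=\hat f(g(\mathcal Z)),\qquad v:=g^{-1}\circ\hat g\ \text{ on }\hat{\mathcal Z}.$$
In [M], the sets $\mathcal Z$ and $\hat{\mathcal Z}$ carry the superscript "train".

**Definition 3.2** (Additive functions)**.** A map $g$ is *additive* if $g(z)=\sum_{B\in\mathcal B}g^{(B)}(z_B)$ on its domain, for some maps $g^{(B)}$.

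On an open domain, freezing the other blocks shows that each $g^{(B)}$ is as smooth as $g$.

## 4 Identifiability Analysis of Additive Decoders

### 4.1 Latent Identification

A permutation $\pi$ of $[d_z]$ *respects* $\mathcal B$ if it maps each block onto a block.

**Definition 4.1** (Local and global $\mathcal B$-disentanglement)**.** Suppose that $\hat g(\hat{\mathcal Z})=g(\mathcal Z)$ and that $v:\hat{\mathcal Z}\to\mathcal Z$ is a diffeomorphism.

- The decoder $\hat g$ is *locally $\mathcal B$-disentangled* if, for each $y\in\hat{\mathcal Z}$, some $\pi$ respecting $\mathcal B$ satisfies $D_jv_{\pi(B)}(y)=0$ for all $B\in\mathcal B$ and $j\notin B$.
- It is *$\mathcal B$-disentangled* if there are a single $\pi$ respecting $\mathcal B$ and maps $\bar v_{\pi(B)}:\hat{\mathcal Z}_B\to\mathcal Z_{\pi(B)}$ with $v_{\pi(B)}(y)=\bar v_{\pi(B)}(y_B)$ for all $B$ and all $y\in\hat{\mathcal Z}$.

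**Theorem 4.2** (Local disentanglement)**.** *Let Assumption 3.1 hold, let $k\in\{1,2\}$, and let $(\hat f,\hat g)$ reconstruct exactly. Suppose that:*

- *$g$ and $\hat g$ are additive;*
- *$\hat g$ is a $C^k$-diffeomorphism onto its image, and $\hat f$ is continuous;*
- *$g$ satisfies Assumption 4.3 below.*

*Then $v$ is a $C^k$-diffeomorphism, and $\hat g$ is locally $\mathcal B$-disentangled.*

The case $k=2$ is [M, Theorem 3.4.4].

**Assumption 4.3** (Sufficient nonlinearity)**.** At each $z\in\mathcal Z$, the following vectors form a linearly independent family: $D_ig(z)$ for $i\in[d_z]$, together with $D^2_{i,i'}g(z)$ for $i'\le i$ in a common block.

**Why the proof is short.** A linear functional can take any prescribed values on independent vectors. We can therefore choose a readout of $g$ that has no linear term at a given point and whose quadratic term is a square. Since there is no linear term, composing with $v$ involves only the first derivative of $v$. Since the quadratic term is a square, additivity of $\hat g$ becomes one scalar equation, $(\alpha+\beta)^2=\alpha^2+\beta^2$.

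When $k=2$, this equation is a linear combination of the equations in [M]. Choosing the combination at the start removes the second-order chain rule and the linear system. It also treats a whole block at once, so the permutation is found by counting blocks. The details are in Appendix A.1.

**From local to global disentanglement.** Write $\mathrm{CPE}_{\mathcal B}(\mathcal Z):=\prod_{B}\mathcal Z_B$ for the Cartesian-product extension of $\mathcal Z$.

**Theorem 4.4** (Global disentanglement)**.** *In the setting of Theorem 4.2, suppose also that:*

- *any two points of $\mathcal Z$ are joined by a piecewise $C^1$ path in $\mathcal Z$;*
- *each $g^{(B)}$ is injective on $\mathcal Z_B$.*

*Then $\hat g$ is $\mathcal B$-disentangled, and the maps $\bar v_{\pi(B)}$ are bijections. There are constants $c^{(B)}$ with $\sum_Bc^{(B)}=0$ and*
$$\hat g^{(B)}(y_B)=g^{(\pi(B))}\big(\bar v_{\pi(B)}(y_B)\big)+c^{(B)}\qquad\text{for all }y_B\in\hat{\mathcal Z}_B.\tag{4.1}$$
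*If $\mathcal Z$ is compact or $\mathrm{CPE}_{\mathcal B}(\mathcal Z)\subseteq\mathcal Z^{\rm test}$, the maps $\bar v_{\pi(B)}$ are $C^k$-diffeomorphisms.*

The proof is in Appendix A.2. This statement asks for more than [M, Theorem 3.4.6] in two places. First, [M] assumes only continuous paths, although its proof integrates along a continuously differentiable one. Second, [M] asserts the last sentence with no condition. Neither addition can simply be dropped. Remark A.1 shows this for the second, and the next result shows it for the first.

**Proposition 4.5** (Continuous paths are not enough)**.** *There is a model satisfying the hypotheses of Theorem 4.2 with $k=2$, with $\mathcal Z$ compact and path-connected and all $g^{(B)},\hat g^{(B)}$ injective, in which $\hat g$ is not $\mathcal B$-disentangled.*

The construction is in Appendix A.3.

### 4.2 Cartesian-product extrapolation

**Corollary 4.6.** *Under the hypotheses of Theorem 4.4,*
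$$\hat g(y)=\sum_{B\in\mathcal B}g^{(\pi(B))}\big(\bar v_{\pi(B)}(y_B)\big)\qquad\text{for all }y\in\mathrm{CPE}_{\mathcal B}(\hat{\mathcal Z}).$$
*If $\mathrm{CPE}_{\mathcal B}(\mathcal Z)\subseteq\mathcal Z^{\rm test}$, then $\hat g(\mathrm{CPE}_{\mathcal B}(\hat{\mathcal Z}))\subseteq g(\mathcal Z^{\rm test})$.*

*Proof.* Sum (4.1) over the blocks. The vectors $\bar v_{\pi(B)}(y_B)$ are the blocks of a point of $\mathrm{CPE}_{\mathcal B}(\mathcal Z)$. When that point lies in $\mathcal Z^{\rm test}$, the sum is its image under $g$. □

## 5 Conclusion

Sufficient nonlinearity lets a linear readout square any linear form in one true block, and additivity confines that form to one learned block. This proves local disentanglement using one derivative of the learned model. The passage to global disentanglement is more delicate, because a function with zero derivative on a path-connected set need not be constant.

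A limitation is that the argument uses the full independence in Assumption 4.3 to produce the squares. It does not directly cover the weaker rank conditions of Brady et al. [2024] and Matthes et al. [2025].

## References

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

J. Brady, J. von Kügelgen, S. Lachapelle, S. Buchholz, T. Kipf, and W. Brendel. Interaction asymmetry: A general principle for learning composable abstractions. arXiv:2411.07784, 2024.

A. Di Cecco. The quadrilateral loss: Additivity as a measurable behavior of dense neural networks. arXiv:2607.20201, 2026.

P. Hajłasz. Whitney's example by way of Assouad's embedding. *Proc. Amer. Math. Soc.*, 131:3463–3467, 2003.

A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*, 2019.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. In *NeurIPS*, 2023. arXiv:2307.02598.

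[M] D. Mahajan. *Provably Learning Disentangled & Compositional Models*. Thesis proposal, Université de Montréal, 2024.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36:63–89, 1934.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

## Appendix A. Supplementary Material

### A.1 Proof of Theorem 4.2: Local Disentanglement

*Proof.* **Step 1 - The change of coordinates.** The identity $\hat g(\hat f(g(z)))=g(z)$ holds almost surely, hence on all of $\mathcal Z$ by continuity. So $\hat g(\hat{\mathcal Z})=g(\mathcal Z)$, and $v$ is a $C^k$-diffeomorphism with inverse $w=\hat g^{-1}\circ g$.

The chain rule gives $Dv(w(z))\,Dw(z)=I$ on $\mathcal Z^\circ$, hence on $\mathcal Z$ by continuity. Thus $Dv$ is invertible throughout $\hat{\mathcal Z}$. The set $U:=w(\mathcal Z^\circ)$ is open by the inverse function theorem, and it is dense in $\hat{\mathcal Z}$ by continuity of $w$. In particular, $Dv$ on $\hat{\mathcal Z}$ does not depend on the extension chosen for $v$.

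**Step 2 - Reading out a square.** Fix a block $B$, a vector $h\in\mathbb R^{d_z}$ supported in $B$, and a point $y\in U$. Put $z=v(y)$. By Assumption 4.3, there is $\lambda\in\mathbb R^{d_x}$ with
$$\langle\lambda,D_ig(z)\rangle=0,\qquad\langle\lambda,D^2_{i,i'}g(z)\rangle=2h_ih_{i'}\qquad\text{for all }i,i'.$$
(When $i$ and $i'$ lie in different blocks, the second equation reads $0=0$.) Taylor's formula gives
$$\langle\lambda,\,g(z+\delta)-g(z)\rangle=\langle h,\delta\rangle^2+o(\|\delta\|^2).$$
For $u\in\mathbb R^{d_z}$ and small $t$, substitute $\delta=v(y+tu)-v(y)=t\,Dv(y)u+o(t)$ to obtain
$$\langle\lambda,\,\hat g(y+tu)-\hat g(y)\rangle=t^2\langle h,Dv(y)u\rangle^2+o(t^2).\tag{A.1}$$

Let $j$ and $j'$ lie in different blocks. Since $\hat g$ is additive, the left side of (A.1) at $u=e_j+e_{j'}$ is the sum of its values at $e_j$ and $e_{j'}$. Dividing by $t^2$ and letting $t\to0$ gives $(\alpha+\beta)^2=\alpha^2+\beta^2$, where $\alpha=\langle h,D_jv(y)\rangle$ and $\beta=\langle h,D_{j'}v(y)\rangle$. That is,
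$$\langle h_B,D_jv_B(y)\rangle\,\langle h_B,D_{j'}v_B(y)\rangle=0.$$
This holds for every $h_B\in\mathbb R^{|B|}$ and, by continuity, for every $y\in\hat{\mathcal Z}$. Two hyperplanes cannot cover $\mathbb R^{|B|}$, so $D_jv_B(y)=0$ or $D_{j'}v_B(y)=0$.

**Step 3 - Counting blocks.** Fix $y\in\hat{\mathcal Z}$. By Step 2, the nonzero columns of $Dv_B(y)$ all lie in one block $\sigma(B)$. The invertible matrix $Dv(y)$ has no zero column, so $\sigma:\mathcal B\to\mathcal B$ is onto, hence bijective. The rows of $Dv_B(y)$ are independent, so $|B|\le|\sigma(B)|$. Both sides sum to $d_z$, so equality holds for every $B$. Any permutation $\pi$ that maps each $\sigma(B)$ onto $B$ satisfies Definition 4.1. □

### A.2 Proof of Theorem 4.4: Global Disentanglement

*Proof.* **Step 1 - One permutation.** The map $w$ carries piecewise $C^1$ paths in $\mathcal Z$ to such paths in $\hat{\mathcal Z}$. In particular, $\hat{\mathcal Z}$ is connected. At each $y$, the block $\sigma(B)$ is the only one on which $Dv_B(y)$ is nonzero. Being nonzero is an open condition, so $\sigma$ is locally constant in $y$, hence constant. Fix a corresponding $\pi$.

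**Step 2 - Constant offsets.** On $\hat{\mathcal Z}$, define
$$c^{(B)}(y):=\hat g^{(B)}(y_B)-g^{(\pi(B))}(v_{\pi(B)}(y)).$$
These functions sum to $\hat g-g\circ v=0$. By Step 1, $D_jc^{(B)}=0$ for $j\notin B$. For $j\in B$, differentiating the sum gives
$$D_jc^{(B)}=-\sum_{B'\ne B}D_jc^{(B')}=0$$
on $U$, hence on $\hat{\mathcal Z}$. So $c^{(B)}$ is constant along piecewise $C^1$ paths, and therefore constant.

**Step 3 - Solving for the blocks.** Since $g^{(\pi(B))}$ is injective on $\mathcal Z_{\pi(B)}$,
$$v_{\pi(B)}(y)=\big(g^{(\pi(B))}\big)^{-1}\big(\hat g^{(B)}(y_B)-c^{(B)}\big)=:\bar v_{\pi(B)}(y_B).\tag{A.2}$$
This proves $\mathcal B$-disentanglement and (4.1). The map $\bar v_{\pi(B)}$ is onto because $v$ is onto. Freezing the other blocks of $\hat g$ shows that $\hat g^{(B)}$ is a $C^k$-diffeomorphism onto its image. Hence $\bar v_{\pi(B)}$ has the $C^k$ inverse $(\hat g^{(B)})^{-1}\circ(g^{(\pi(B))}+c^{(B)})$.

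By (A.2), the last claim follows once each $g^{(B)}|_{\mathcal Z_B}$ has a $C^2$ inverse. If $\mathrm{CPE}_{\mathcal B}(\mathcal Z)\subseteq\mathcal Z^{\rm test}$, this follows by freezing the other blocks of $g$. If $\mathcal Z$ is compact, it follows because $g^{(B)}$ is an immersion, and an immersion that is injective on a compact set embeds a neighbourhood of that set. □

### A.3 Proof of Proposition 4.5: Continuous Paths Are Not Enough

We use two published results, only in this subsection.

- **Assouad [1983]**, applied to $[0,1]$ and rescaled: for some $n$, there is a continuous $\gamma:[0,1]\to\mathbb R^n$ with $\|\gamma(s)-\gamma(s')\|\ge|s-s'|^{1/3}$ for all $s,s'$.
- **Whitney [1934]**, applied to the jet $(\varphi,0,0)$: if $K\subset\mathbb R^N$ is compact and $\varphi:K\to\mathbb R$ satisfies $|\varphi(p)-\varphi(q)|\le C\|p-q\|^3$, then $\varphi$ has a $C^2$ extension to $\mathbb R^N$ whose first and second derivatives vanish on $K$.

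*Proof.* **Step 1 - Thickening the arc.** Put $N=n+1$, and regard $\Gamma=\gamma([0,1])$ as a subset of $\mathbb R^n\times\{0\}$. Choose distinct points $a_1,a_2,\dots$ dense in $\Gamma$. Choose $0<\varepsilon_i\le1/i$ with $8\varepsilon_i\le\|a_i-a_l\|$ for all $l<i$, and define the solid cones
$$K_i:=\{(x,t)\in\mathbb R^n\times\mathbb R:\ \|x-a_i\|\le t\le\varepsilon_i\}.$$
The set $K:=\Gamma\cup\bigcup_iK_i$ is compact, since $\varepsilon_i\to0$.

For $p=(x,t)\in K_l$ and $b\in\Gamma$,
$$\|a_l-b\|\le t+\|x-b\|\le2\|p-b\|.$$
For $q\in K_i$ with $i>l$, taking $b=a_i$ gives
$$\|a_l-a_i\|\le2\|p-q\|+4\varepsilon_i\le2\|p-q\|+\tfrac12\|a_l-a_i\|.$$
So the cones are disjoint, and the map $\rho:K\to\Gamma$ that fixes $\Gamma$ and collapses each $K_i$ to $a_i$ is $4$-Lipschitz. Hence $\varphi:=\gamma^{-1}\circ\rho$ satisfies $|\varphi(p)-\varphi(q)|\le64\|p-q\|^3$. Extend $\varphi$ by Whitney's theorem.

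**Step 2 - The model.** Take two blocks $p,q\in\mathbb R^N$, let $\mathcal Z^{\rm test}=\mathbb R^{2N}$, and set
$$\mathcal Z:=\{(p,q)\in K\times K:\varphi(p)=\varphi(q)\}=\{(b,b):b\in\Gamma\}\cup\bigcup_i(K_i\times K_i).$$
This compact set is an arc with convex bodies attached at a dense set of its points. It is therefore path-connected and regularly closed. It is the support of the law $\sum_i2^{-i}\,\mathrm{Uniform}(K_i\times K_i)$.

Let $m(p)$ list all monomials in $p$ of degree one or two, and let $T(p):=p-\varphi(p)\,(\gamma(1)-\gamma(0))$. Define the additive decoders
$$g(p,q):=\big(m(T(p)),\ m(q),\ \varphi(p)-\varphi(q)\big),\qquad\hat g(p,q):=\big(m(p),\ m(q),\ 0\big).$$
Let $\hat f$ be the linear map that reads the degree-one entries. It is a left inverse of $\hat g$.

The map $g$ also has a $C^2$ left inverse: read $T(p)$ and $q$, recover $\varphi(p)$ from the last entry, and then recover $p$. So both decoders are $C^2$-diffeomorphisms onto their images. Their domains are products, so their block decoders are injective. On $\mathcal Z$ we have $g(p,q)=\hat g(T(p),q)$, so reconstruction is exact.

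A quadratic polynomial can have any gradient and Hessian at a given point, so $\hat g$ is sufficiently nonlinear everywhere. Since $D\varphi$ and $D^2\varphi$ vanish on $K$, the first two derivatives of $g$ at $(p,q)\in\mathcal Z$ equal those of $\hat g$ at $(T(p),q)$. Thus $g$ satisfies Assumption 4.3.

**Step 3 - Failure of global disentanglement.** The training points $(\gamma(0),\gamma(0))$ and $(\gamma(1),\gamma(1))$ differ in both blocks. Their learned codes are $(\gamma(0),\gamma(0))$ and $(\gamma(0),\gamma(1))$, which agree in the first block. So neither block of $v$ is a function of the first learned block. □

**Remark A.1** (The block maps can be discontinuous)**.** Take blocks $(r,\theta)$ and $s$. Let $P(r,\theta)\in\mathbb R^2$ be the point with radius $r$ and angle $\theta$, measured in full turns. Set
$$\mathcal Z=\{1\le r\le2,\ s\ge0,\ 0\le2\theta-\tanh s\le1\},\qquad\mathcal Z^{\rm test}=\{r>0,\ -\tfrac14<2\theta-\tanh s<\tfrac54\}.$$
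Let $\hat g(p,s)=(m(p),s,s^2)$ and $g(r,\theta,s)=\hat g(P(r,\theta),s)$, with $\hat f$ reading the degree-one entries.

The map $(r,\theta,s)\mapsto(P(r,\theta),s)$ is an injective local diffeomorphism on $\mathcal Z^{\rm test}$ that acts block by block. So $g$ is an additive, sufficiently nonlinear diffeomorphism onto its image. The set $\mathcal Z$ is a smooth shear of a closed convex set with nonempty interior. Its first projection is $[1,2]\times[0,1)$, on which $P$ is injective. Thus both bulleted hypotheses of Theorem 4.4 hold. However, the first block map $\bar v$ assigns polar coordinates to a full annulus, so it is discontinuous.
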